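# On the Depth Cost of Local Attention in Higher-Order Graph Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Yu and Wang (2024) proposed two sparse order-$k$ graph transformers. Neighbor attention performs one round of the $k$-Weisfeiler–Lehman ($k$-WL) test per layer. Local neighbor attention is cheaper by a factor of $n$ on sparse $n$-node graphs. We show that, in the worst case, this entire factor is lost in depth. For fixed $k\ge3$, matching $t$ layers of neighbor attention takes $\Theta(2^t)$ local layers when $t\le\log_2 n$, and $\Theta(n(t-\log_2 n+1))$ local layers when $\log_2 n\le t\le n$. Matching the full 3-WL test takes $\Theta(n^2)$ layers. The lower bounds hold on connected graphs of bounded degree, with unlimited width, with virtual tuples, and at every fixed higher order. We also obtain tight bounds for larger attention radii and for models that mix local and global layers.

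## 1 INTRODUCTION

Dense attention between the $k$-tuples of a graph computes $n^{2k}$ scores per layer. Zhou et al. (2024) reduce this cost in two steps. In *neighbor attention* $\mathcal A_k^{\mathsf{Ngbh}}$, a tuple attends to the tuples obtained by replacing one entry, which takes $kn^{k+1}$ scores. In *local neighbor attention* $\mathcal A_k^{\mathsf{LN}}$, the new entry must be adjacent to the old one, which takes $kn^k\bar D$ scores at average degree $\bar D$. Their best tuple-based model on ZINC combines local neighbor attention with *virtual tuples*, which pool information from the whole graph.

Zhou et al. prove that neighbor attention is as expressive as $k$-WL, and ask whether $k$-WL separates any pair of graphs that local neighbor attention cannot (their Appendix B.2.2). With unlimited depth, local aggregation can replace global aggregation (see Appendix A). But the purpose of sparsification is to save computation, so the depth of this replacement matters.

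A local model clearly needs about $n$ layers to carry information across a graph of large diameter. One might hope to pay this cost only once, so that $O(n+t)$ local layers match $t$ rounds of $k$-WL, or to avoid it with virtual tuples or a higher order. We show that the cost recurs in a constant fraction of the rounds, even with these additions.

**Our Work.** Table 1 summarizes the results.

- In Section 3, we simulate neighbor attention by local attention and construct graph pairs on which the simulation is optimal up to a constant factor. The lower bound covers a broad class of equivariant networks.
- In Section 4, we determine the required depth for all $t\le n$, and for all $t$ in the case of 3-WL. We also show that a model with $g$ global layers and $L$ layers of radius $\rho$ needs $g+L\rho/n=\Omega(t)$.
- We observe that adding one virtual *node* before forming tuples removes the overhead, although no number of virtual *tuples* does.

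**Table 1.** Cost of separating all pairs that $t$ rounds of $k$-WL separate, for fixed $k\ge3$ and $2\log_2n\le t\le n$. Scores are counted on connected graphs of bounded degree, and $c>0$ is a small constant.

| Model | Scores per layer | Depth |
|---|---|---|
| $\mathcal A_k^{\mathsf{Ngbh}}$ (Zhou et al., 2024) | $\Theta(n^{k+1})$ | at most $t$ |
| $\mathcal A_k^{\mathsf{LN}}$, with or without a virtual tuple | $\Theta(n^k)$ | $\Theta(nt)$ |
| The same at any fixed order $K>k$ | $\Theta(n^K)$ | $\Theta(nt)$ |
| $\mathcal A_k^{\mathsf{LN}}$ with radius $\rho\le cn$ | $\Omega(n^k\rho)$ | $\Theta(nt/\rho)$ |
| $\mathcal A_k^{\mathsf{LN}}$ after adding a virtual node | $\Theta(n^k)$ | at most $2t$ |

## 2 PRELIMINARIES AND BACKGROUND

Graphs are finite, simple and undirected, and may have node attributes. The *atomic type* of a tuple records the attributes, equalities and adjacencies of its entries. We write $\psi_a(\mathbf i,u)$ for the tuple $\mathbf i$ with its $a$-th entry replaced by $u$. Asymptotic constants may depend on the orders of the models.

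**The $k$-WL test** starts from the atomic types $c^0$ and computes

$$c^{t+1}(\mathbf i)=\Big(c^t(\mathbf i),\ \big(\{\!\{c^t(\psi_a(\mathbf i,u)):u\in V\}\!\}\big)_{a\in[k]}\Big).$$

It *separates* two graphs in $t$ rounds if their histograms of $c^t$ differ. In this convention, 3-WL corresponds to the classical two-dimensional algorithm (Grohe, 2021). That algorithm stabilizes in $O(n)$ rounds on $n$-node graphs (Döring and Neuen, 2026). Hence 3-WL separates a pair in $O(n)$ rounds if it separates it at all.

**The local test of radius $\rho$** has colors $c^t_\rho$, defined in the same way but with $u$ restricted to $1\le\operatorname{dist}(i_a,u)\le\rho$. The case $\rho=1$ is the $\delta$-$k$-LWL test of Morris et al. (2020).

Raising the order never weakens either test, because the color of a tuple determines the lower-order color of each prefix in the same round.

Zhou et al. (2024, Theorems 4.2 and 4.3) implement a round of $k$-WL by a layer of $\mathcal A_k^{\mathsf{Ngbh}}$, and a round of $\delta$-$k$-LWL by a layer of $\mathcal A_k^{\mathsf{LN}}$. The latter uses degree inputs or ReLU attention to obtain sums. We therefore state upper bounds in terms of the tests.

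## 3 THEORETICAL ANALYSIS OF DEPTH

We first give the simulation and then the matching lower bound. All proofs are in Appendix B.

**Theorem 3.1.** *Let $k\ge2$. If $k$-WL separates two graphs with at most $n$ nodes in $t$ rounds, then the order-$k$ local test of radius $\rho$ separates them in*

$$(k+1)\sum_{s=1}^{t+k}\left\lceil\frac{\min\{2^s,n\}}{\rho}\right\rceil$$

*rounds. The graphs need not be connected.*

For the lower bound we allow much more general layers.

**Definition 3.2 (Local and global layers).** Fix positive integers $K$ and $\rho$. For $K$-tuples $\mathbf i,\mathbf j$, let $\delta(\mathbf i,\mathbf j)$ be the matrix with entries $\min\{\operatorname{dist}(i_a,j_b),\rho+1\}$. An *order-$K$ network* starts from atomic types. Each layer replaces the feature $\xi(\mathbf i)$ by an arbitrary function of

$$\xi(\mathbf i),\qquad \{\!\{\xi(\mathbf j):\mathbf j\in V^K\}\!\},\qquad \{\!\{(\delta(\mathbf i,\mathbf j),\xi(\mathbf j)):\mathbf j\in\mathcal R(\mathbf i)\}\!\}.$$

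In a *global* layer, $\mathcal R(\mathbf i)=V^K$. In a *local* layer of radius $\rho$, it consists of the tuples each of whose entries is within distance $\rho$ of some entry of $\mathbf i$. The output is a function of the final histogram.

Width and precision are unrestricted. Local layers include local neighbor attention. Through the histogram they also include virtual tuples, plain dense attention and kernelized attention. Global layers include neighbor attention, equivariant linear layers, and dense attention with equality or adjacency biases. Tuple indices are not supplied as features.

**Theorem 3.3.** *For every $K\ge1$ there is an integer $C=2^{O(K)}$ with the following property. For all integers $m,\ell\ge1$, there are connected graphs $G,H$ with maximum degree at most $C$ and the same number of nodes, between $\ell$ and $C(m+\ell)$, such that:*

1. *3-WL separates $G$ and $H$ in at most $\log_2\ell+Cm$ rounds.*
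2. *If an order-$K$ network with $g$ global layers and $L$ local layers of radius $\rho\le\ell$ separates them, then $g+L\rho/\ell>m$.*

Thus $m$ and $\ell$ add in the size of the graph, but multiply in the depth of a local network.

**Idea of the Construction.** The graphs encode a deep XOR circuit with zero inputs, whose output is asserted to be $0$ in $G$ and $1$ in $H$. To separate them, a network must trace the false output back through the circuit. We cut the circuit into $\Theta(m)$ slabs and distribute them cyclically among $2K+1$ zones at mutual distance $\Theta(\ell)$. A $K$-tuple cannot be near all zones, so each cycle through the zones requires a long trip.

Joining consecutive slabs by long paths would use $\Theta(m\ell)$ nodes and give only a linear bound. We instead put a copy of an auxiliary circuit in every zone and join only its constantly many inputs. Each variable passed between slabs is tied to the same auxiliary expression in both zones. The 3-WL test can check that the two copies agree, gate by gate. The ties create many linear dependencies, but large girth prevents a network of order $K$ from using them.

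## 4 CONSEQUENCES FOR SPARSE HIGH-ORDER TRANSFORMERS

### 4.1 Local Neighbor and Virtual Tuple Attention

Let $\Lambda_{k,K}(n,t)$ be the least number of rounds in which the order-$K$ local test of radius $1$ separates every pair of graphs with at most $n$ nodes that $k$-WL separates in $t$ rounds.

**Corollary 4.1.** *Fix $K\ge k\ge3$. There is a constant $t_0$ such that, for $t_0\le t\le n$,*

$$\Lambda_{k,K}(n,t)=\Theta\big(\min\{2^t,n\}\cdot\max\{1,\,t-\log_2n\}\big).$$

*Moreover, $\Lambda_{3,K}(n,t)=\Theta(n^2)$ for $t\ge n\ge t_0$. The lower bounds hold for all order-$K$ networks with only local layers of radius $1$, including those with virtual tuples.*

Since $C=2^{O(K)}$, even order $K=o(\log n)$ requires $n^{2-o(1)}$ such layers to match 3-WL.

### 4.2 Larger Radius and Global Layers

**Corollary 4.2.** *Fix $K$. There is $c>0$ such that the following holds for large $n$, $2\log_2n\le t\le n$ and $\rho\le cn$. Suppose an order-$K$ network with $g$ global layers and $L$ local layers of radius $\rho$ separates every pair with at most $n$ nodes that 3-WL separates in $t$ rounds. Then*

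$$g+L\rho/n\ge ct.$$

For $K\ge3$ both extremes are attained, by $t$ layers of neighbor attention and by Theorem 3.1. Mixing the two kinds of layer therefore gains at most a constant factor.

On our connected graphs, order-$k$ local neighbor attention of radius $\rho$ computes $\Omega(n^k\rho)$ scores per layer. It needs $\Omega(n^{k+1}t)$ scores in total, whichever radius is chosen. This is the cost of neighbor attention itself.

Positional encodings can be charged to $g$: an input feature determined by $e$ rounds of $K$-WL costs $e$ global layers. For $K\ge3$, repeated squaring gives distances and random-walk probabilities of up to $n$ steps with $e=O(\log n)$. These encodings do not change the bound once $t$ exceeds a large multiple of $\log n$.

### 4.3 Adding a Virtual Node

The following simple observation gives a way around the lower bound. Let $G^*$ be $G$ with one extra node that has a fresh attribute and is adjacent to every node. This raises the average degree by less than $2$.

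**Proposition 4.3.** *If $k$-WL separates $G,H$ in $t$ rounds, then $\delta$-$k$-LWL separates $G^*,H^*$ in $2t$ rounds.*

The virtual node provides a separate pooling token for each way of fixing $k-1$ entries. A virtual tuple pools over all tuples at once.

## 5 CONCLUDING REMARKS

We determined the depth at which local neighbor attention matches neighbor attention. From logarithmic to linear depth, its worst-case overhead equals its saving per layer. This does not predict behavior on small molecular graphs, since our examples have large diameter and large constants. For $k\ge4$ and $t$ much larger than $n$, Theorem 3.1 still applies, but we do not give a matching lower bound.

## A RELATED WORK

**Local Refinement.** Morris et al. (2020) introduced the local test and showed that an augmented version recovers the power of global refinement on connected graphs. Zhang et al. (2023) showed that local aggregation subsumes global aggregation in subgraph tests on connected graphs. Zhang et al. (2024) characterized local tests of every order by homomorphism counts. These results concern stable colorings. We claim no novelty for the inclusion at unlimited depth. Our subject is the number of rounds.

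**Iteration Lower Bounds.** Fürer (2001) proved a linear lower bound on the number of WL rounds. Berkholz and Nordström (2016) and Grohe et al. (2023a) used layered XOR systems to obtain bounds that survive an increase in dimension. The linear bound from layered expanders in the latter paper is the closest precedent for our main circuit, and for the term $g$ in Theorem 3.3. Grohe et al. (2023b) and de Rezende et al. (2024) obtained superlinear bounds on graphs in higher dimensions.

All these examples are slow for global refinement itself, so their bounds do not show a gap between local and global refinement. For pairs separated by 3-WL, bounds of that kind cannot exceed $O(n)$, by Döring and Neuen (2026). The usual receptive-field argument, which explains the range $t\le\log_2n$, also stops at $n$. Our zones and auxiliary circuit make the two obstructions multiply.

**Borrowed Tools.** The encoding of equations as graphs follows Cai et al. (1992). Lemma B.2(a) is a form of the expansion argument of Ben-Sasson and Wigderson (2001). Comparing two copies of a circuit gate by gate is a standard idea in proof complexity.

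## B PROOFS AND ADDITIONAL RESULTS

### B.1 Proof of Theorem 3.1

A *$k$-pebble forest cover* of a graph $F$ is a rooted forest on $V(F)$ with a map $p:V(F)\to[k]$. Every edge of $F$ must join an ancestor $u$ to a descendant $v$, with $p(u)\ne p(v')$ whenever $u\prec v'\preceq v$. The height is the largest number of vertices on a branch.

We use the following theorem of Dawar et al. (2021). Two finite relational structures satisfy the same sentences of $k$-variable counting logic of quantifier rank at most $h$ if and only if they receive equally many homomorphisms from every finite structure whose underlying graph has a $k$-pebble forest cover of height at most $h$.

Treat attributes as unary relations. Each color $c^t$ is definable with $k$ variables and quantifier rank $t$, so a difference in histograms is expressible in rank $t+k$. Hence some $F$ with a cover of height at most $t+k$ has different homomorphism counts into the two graphs. Its vertices may carry attribute requirements. Counts multiply over components, so we may take $F$ connected. We compute its count from local colors.

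**Two Operations.** Say that a real function of a graph and a $k$-tuple has *depth $L$* if it depends only on $c_\rho^L$. Pointwise operations preserve depth. Let $A$ be the $0/1$ matrix of node pairs at distance between $1$ and $\rho$. For an integer $r\ge1$, put $W=(I+A)^r$ and

$$(W_af)(\mathbf i)=\sum_uW_{i_au}\,f(\psi_a(\mathbf i,u)).$$

The operator $W_a$ adds at most $r$ to the depth. For $a\ne b$, the function $\omega_{ab}(\mathbf i)=W_{i_ai_b}$ equals $W_a\mathbf 1[i_a=i_b]$, so it has depth $r$. It is positive exactly when $\operatorname{dist}(i_a,i_b)\le r\rho$. Interpreting division by zero as zero, we obtain two operations.

- *Copy.* If $\omega_{ab}(\mathbf i)>0$, then $W_a(f\cdot\mathbf 1[i_a=i_b])/\omega_{ab}$ has value $f(\psi_a(\mathbf i,i_b))$ at $\mathbf i$. This adds depth at most $r$.
- *Sum.* If $i_a=i_b$, then $W_a(f/\omega_{ab})$ has value $\sum_{u:\operatorname{dist}(u,i_b)\le r\rho}f(\psi_a(\mathbf i,u))$ at $\mathbf i$, since $W$ is symmetric. This adds depth at most $2r$.

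**Decomposing $F$.** Every connected set $U\subseteq V(F)$ contains a vertex $v_U$ that is an ancestor of all its other vertices. Define *pieces* recursively: $V(F)$ is a piece, and the children of a piece $U$ are the components of $U-v_U$. Giving leaves height $1$, the root piece has height at most $t+k$.

Let $N(U)$ be the set of neighbors of $U$ outside $U$, and let $B(U)=N(U)\cup\{v_U\}$. A child $U'$ satisfies $v_U\in N(U')\subseteq B(U)$. By induction, $N(U)$ consists of ancestors of $v_U$. The pebble condition then makes $p$ injective on $B(U)$, so $|B(U)|\le k$.

For $\sigma:B(U)\to V(G)$, let $\phi_U(\sigma)$ count the extensions to $U\cup N(U)$ that preserve all edges meeting $U$ and all attribute requirements in $U$. Then

$$\phi_U(\sigma)=\chi_U(\sigma)\prod_{U'\text{ child of }U}\ \sum_u\phi_{U'}\big(\sigma|_{N(U')},\,v_{U'}\mapsto u\big),\tag{1}$$

where $\chi_U$ checks the attributes of $v_U$ and its edges to $N(U)$.

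Put $r_h=\lceil\min\{2^h,n\}/\rho\rceil$. By induction, a path inside a piece of height $h$ has at most $2^h-1$ vertices. For such a piece, $\phi_U(\sigma)$ therefore vanishes unless all nodes in the image of $\sigma$ are within distance $r_h\rho$ of one another.

**Evaluating the Recurrence.** We claim that for each piece $U$ of height $h$ and each surjection $\pi:[k]\to B(U)$, some function $f$ of depth $(k+1)\sum_{s=1}^hr_s$ satisfies $f(\sigma\circ\pi)=\phi_U(\sigma)$ on all graphs with at most $n$ nodes.

Use induction on $h$, and take $r=r_h$. If some $\omega_{ab}$ vanishes, output zero. Otherwise evaluate (1). The factor $\chi_U$ has depth $0$.

For a child $U'$, choose a set $J\subset[k]$ that $\pi$ maps bijectively onto $N(U')$. Since $1\le|J|\le k-1$, we can choose $b\in J$ and $a\notin J$. Let $\pi'$ agree with $\pi$ on $J$, send $a$ to $v_{U'}$, and send the remaining positions to $\pi(b)$. Take the function for $(U',\pi')$ and apply Sum at $(a,b)$. Then apply Copy at $(a',b)$ for every $a'\notin J$. The result is the sum for $U'$ in (1), since its nonzero terms have $\operatorname{dist}(u,i_b)\le r\rho$. The added depth is at most $2r+(k-1)r$, which proves the claim.

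For $U=V(F)$, the homomorphism count is $\sum_uf(u,\dots,u)$. The local histogram at the stated depth determines this sum. ∎

### B.2 Proof of Theorem 3.3

#### B.2.1 Construction

All equations are over $\mathbb F_2$. Set

$$w=8K+8,\quad R=2w,\quad \theta=2R+1,\quad q=2K+1,$$
$$S=q(m+2),\quad T=S\theta,\quad D=12^{2R+2}.$$

**Equations.** At each *level* $0\le i\le T$, take a set $X_i$ of $D$ *main* variables and a set $Y_i$ of $D$ *auxiliary* variables. Variables at level $0$ are *inputs*. Main variables at levels divisible by $\theta$ are *ports*. There are three kinds of equations.

- Each variable $x$ at level $i\ge1$ has a *gate* $x+x'+x''=0$ of level $i$. Its operands $x',x''$ lie in $X_{i-1}$ if $x$ is main, and in $Y_{i-1}$ otherwise.
- Each port $x\in X_i$ has a *port equation* $x+y+y'+y''=0$, with operands in $Y_i$.
- There is one *final equation* $x+x'+x''=\varepsilon$, with three operands in $X_T$.

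The *incidence graph* joins each equation to its variables.

**Lemma B.1.** *The operands can be chosen so that each equation has distinct variables and the incidence graph has girth greater than $2R$.*

*Proof.* Add the equations one at a time, using no variable as an operand more than ten times. At most $5D$ operands are drawn from any one set $X_i$ or $Y_i$, so at least $D/2$ of its variables always remain available. All degrees are at most $12$.

Choose each operand at distance greater than $2R$, in the current incidence graph, from the at most three variables already selected for the new equation. This excludes at most $3\cdot12^{2R+1}=D/4$ candidates, so a choice exists. Every cycle through the new equation has length greater than $2R$. ∎

Keep only the component of the incidence graph that contains the final equation.

For $1\le s\le S$, *slab $s$* consists of the main gates of levels $(s-1)\theta+1,\dots,s\theta$ and the port equations of levels $(s-1)\theta$ and $s\theta$. Slab $S$ also contains the final equation. The *interior variables* of slab $s$ are the main variables at levels strictly between $(s-1)\theta$ and $s\theta$. They occur only in gates of that slab.

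**Sites.** We next build a graph of *sites*, each carrying at most four variables. For each $z\in\mathbb Z_q$, *zone $z$* contains:

- an equation site for every auxiliary gate and for every equation in a slab $s\equiv z\pmod q$;
- a variable site for every auxiliary variable and for every main variable in these equations.

Within each zone, join every equation site to the sites of its variables. For each auxiliary input $y$, add a hub and join it to the site of $y$ in every zone by a new path of length $2\ell$. The hub and the inner sites of these paths are *bridge sites*, and carry only $y$.

Distinct zones are at distance $4\ell$. A site is therefore at distance less than $2\ell$ from at most one zone. Since $q=2K+1$, we have the following property.

> **(Z)** Given at most $2K$ sites and $q$ consecutive slabs, the zone of one of these slabs is at distance at least $2\ell$ from all the given sites.

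**Graphs.** Take $\varepsilon=0$ for $G$ and $\varepsilon=1$ for $H$. The nodes over a site $p$ are the pairs $(p,\beta)$, where $\beta$ assigns values to the variables of $p$ and satisfies its equation, if it has one. Nodes over adjacent sites are joined when they agree on the shared variable. The attribute of $(p,\beta)$ is $p$, except at the variable sites of main inputs, where it is $(p,\beta)$.

Both graphs have the same number of nodes, at least $\ell$ and at most an absolute constant times $qD(T+\ell)$. Their maximum degree is at most $\max\{49,q\}$.

To check connectivity, note that all sites of one auxiliary variable are connected through gates and bridges. The sites of one port are then connected through its port equations. As the incidence graph is connected, so is the site graph. Every node has a neighbor over each adjacent site, so each component of $G$ or $H$ meets every site. Any two nodes over the final equation have a common neighbor. Hence both graphs are connected.

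#### B.2.2 Separation by 3-WL

Suppose the histograms of $c^t$ agree for $t=7T+5+\lceil\log_2(4\ell)\rceil$. Choose equally colored triples in $G$ and $H$ whose first entries lie over the final equation.

Regard the three coordinates as pebbles. By the update rule, we can move any pebble to any site, in both graphs, and retain equality of colors with one round fewer. We can make $t$ such moves while the atomic types remain equal.

The *offset* of a pebble is the sum of its assignments in the two graphs. It satisfies the equation of its site, with $\varepsilon=1$. Equality of atomic types has two further consequences: pebbles on adjacent sites have equal offsets on their shared variable, and the offset at the site of a main input is zero.

**Following the Main Circuit.** Some variable of the final equation has offset $1$. Pebble its site.

Now suppose a pebble is at a site of a non-input main variable $x$, with offset $1$. If the gate of $x$ lies in another zone, then $x$ is a port, and we also pebble its site in that zone. If the two offsets differ, we have a *conflict* at $x$. Otherwise, or if no change of zone was needed, pebble the gate and then an operand with offset $1$.

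Each level takes at most three moves. A main input cannot have offset $1$, so a conflict occurs within $3T+1$ moves.

**Following a Conflict.** Suppose two pebbles give different offsets to $x$ in zones $z$ and $z'$, where $x$ is a port or a non-input auxiliary variable. Both zones contain its port equation or its auxiliary gate, respectively.

Put the free pebble on the copy of that equation in $z$. Then move the pebble on $x$ in $z$ to the copy in $z'$. The two offsets satisfy the same equation and differ on $x$, so they differ on an operand. Two more moves put the conflict on the sites of that operand.

Within $4(T+1)$ moves the conflict is at an auxiliary input. Its two sites are joined by a path of length $4\ell$ carrying that variable. Repeated bisection with the third pebble gives adjacent sites with different offsets within $\lceil\log_2(4\ell)\rceil$ moves. This is a contradiction. Since $T\le3\theta qm$, part 1 follows.

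#### B.2.3 Locally Consistent Assignments

From now on, equations have $\varepsilon=1$. Let $\mu_s=(s-1)\theta+R+1$ be the middle level of slab $s$, and let $Z_s$ be the set of main variables at levels below $\mu_s$.

Form a system $\Phi_s$ by deleting the main gates of levels at most $\mu_s$ and substituting zero for the variables in $Z_s$. Every remaining equation has at least three variables. The *support* of a sum of equations is the set of variables that occur an odd number of times.

For a set $I$ of at most $w$ variables, call $\alpha:I\to\mathbb F_2$ *$s$-good* if it vanishes on $I\cap Z_s$ and satisfies every sum of at most $R$ equations of $\Phi_s$ whose support lies in $I$. Restrictions of $s$-good maps are $s$-good.

**Lemma B.2.**

*(a) The empty map is $s$-good. Every $s$-good map on $I$ extends to an $s$-good map on any $J\supseteq I$ with $|J|\le w$.*

*(b) An $s$-good map satisfies every original equation whose variables it assigns, except possibly the main gates of level $\mu_s$.*

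*(c) An $s$-good map that assigns no interior variable of slab $s$ is $s'$-good for every $1\le s'<s$.*

*Proof.* Let $E$ be a nonempty set of at most $R$ equations of $\Phi_s$. By Lemma B.1, its incidence graph is a forest. All its equations have degree at least three, so the forest has more than $|E|$ leaves, all of them variables. Thus

$$\Big|\operatorname{supp}\sum E\Big|>|E|.\tag{2}$$

(a) By (2), the empty map is good. Consider the sets of at most $R$ equations whose sum is supported in $J$. By (2), each has at most $w$ equations. Since $R=2w$, these sets form a vector space under symmetric difference.

Again by (2), taking the left-hand side of the sum is injective on this space. The right-hand sides therefore define a linear functional on a subspace of $\mathbb F_2^{J\setminus Z_s}$. A good map on $I$ defines a functional on $\mathbb F_2^{I\setminus Z_s}$, and goodness says that the two agree on the intersection. Take a common linear extension, and assign zero to $J\cap Z_s$.

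(b) Main gates of levels below $\mu_s$ have all their variables in $Z_s$. Every other equation in question belongs to $\Phi_s$ after the substitution.

(c) Let $\alpha$ be the map and $I$ its domain. It vanishes on $I\cap Z_{s'}$ because $Z_{s'}\subseteq Z_s$. Let $E$ be a set of at most $R$ equations of $\Phi_{s'}$ whose sum is supported in $I$.

Suppose $E$ contains a main gate of level $\mu_s$. The component of that gate in the incidence graph of $E$ consists of main gates whose levels differ from $\mu_s$ by at most $R-1$. All its variables are interior to slab $s$. By (2), applied to this component, one of them lies in the support of $\sum E$. This contradicts the assumption on $I$.

So $E$ contains no such gate. Substitute zero for $Z_s$ in $E$. Main gates of levels below $\mu_s$ become $0=0$, and the other equations become equations of $\Phi_s$. The map $\alpha$ satisfies the resulting sum and vanishes on $I\cap Z_s$. It therefore satisfies $\sum E$. ∎

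For a tuple or set $P$ of sites, let $\operatorname{var}(P)$ be the set of variables they carry. Suppose $P$ avoids the zone of slab $s$ and $\alpha$ is $s$-good on $\operatorname{var}(P)$. By Lemma B.2(b), the *translation*

$$(p,\beta)\longmapsto(p,\beta+\alpha|_{\operatorname{var}(p)})$$

is a bijection from the nodes of $G$ over $P$ to those of $H$ over $P$. It preserves adjacency and non-adjacency. It also preserves attributes, since $\alpha$ vanishes on main inputs. We write $\mathbf i+\alpha$ for the translate of a tuple.

**Lemma B.3.** *Let $P,Q$ be $K$-tuples of sites outside the zone of slab $s$, with $P$ at distance greater than $\rho$ from that zone. Let $\gamma$ be $s$-good on $\operatorname{var}(P\cup Q)$. Then all tuples $\mathbf i$ over $P$ and $\mathbf j$ over $Q$ satisfy*

$$\delta_G(\mathbf i,\mathbf j)=\delta_H(\mathbf i+\gamma,\mathbf j+\gamma).$$

*Proof.* Take a path of length $e\le\rho$ in $G$ from $i_a$ to $j_b$. Its sites $p_0,\dots,p_e$ avoid the zone.

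Start with $\gamma$. For $h=1,\dots,e$, use Lemma B.2(a) to extend the current map to $\operatorname{var}(p_h)$, translate the $h$-th edge of the path, and then restrict the map to $\operatorname{var}(P\cup Q\cup\{p_h\})$. At most $4(2K+2)=w$ variables are assigned at any time.

Consecutive maps agree at their common site, and all maps agree with $\gamma$. The translated edges therefore form a walk of length $e$ in $H$ between the translated endpoints. The same argument applies from $H$ to $G$. ∎

#### B.2.4 The Depth Lower Bound

Fix a network with $g\ell+L\rho\le m\ell$. Charge $\ell$ for a global layer and $\rho$ for a local layer, and let $\tau_h$ be the total charge of the first $h$ layers. Write $\xi^h$ for the features after these layers.

A *state* is a triple $(P,s,\alpha)$, where $P$ is a $K$-tuple of sites at distance $d\ge1$ from the zone of slab $s$, and $\alpha$ is $s$-good on $\operatorname{var}(P)$. Its *budget* is

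$$s\ell/q+\min\{d,2\ell\}.$$

**Claim.** *If a state has budget at least $\tau_h+3\ell$, then $\xi_G^h(\mathbf i)=\xi_H^h(\mathbf i+\alpha)$ for every $\mathbf i$ over $P$.*

First observe that the claim for $h$ implies equal histograms after $h$ layers. For any $P$, use (Z) to choose one of the last $q$ slabs with $d\ge2\ell$, and use Lemma B.2(a) to choose $\alpha$. The budget is at least

$$(S-q)\ell/q+2\ell=(m+3)\ell\ge\tau_h+3\ell.$$

So the tuples over each $P$ can be matched with equal features.

We prove the claim by induction. For $h=0$, translations preserve atomic types. Let $h\ge1$ and take a state with the required budget. Since $\tau_h>0$, we have $s>q$. By induction, $\mathbf i$ and $\mathbf i+\alpha$ have equal previous features, and the previous histograms agree.

It remains to compare the last multiset in Definition 3.2. We do so separately for the tuples over each $K$-tuple $Q$ of sites. For a local layer, we may assume that every site of $Q$ is within distance $\rho$ of $P$. Otherwise $Q$ contributes nothing in either graph, because edges project to edges of the site graph. Choose a slab $s'$ as follows.

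*Case 1: the layer is local and $d>\rho$.* Keep $s'=s$. The distance from $Q$ to the zone is at least $d-\rho\ge1$. Passing from $(P,s)$ to $(Q,s')$ lowers the budget by at most $\rho$.

*Case 2: the layer is global, or $d\le\rho$.* By (Z), choose $s'\in\{s-q,\dots,s-1\}$ whose zone is at distance at least $2\ell$ from $P\cup Q$. Since $P$ avoids the zone of slab $s$, it carries no interior variable of that slab. So $\alpha$ is $s'$-good by Lemma B.2(c). The budget at $(Q,s')$ is at least $s\ell/q+\ell$. It has fallen by at most $\ell$, and has not fallen at all if $d\le\rho\le\ell$.

In both cases, extend $\alpha$ to an $s'$-good map $\gamma$ on $\operatorname{var}(P\cup Q)$. The budget has fallen by at most the charge of the layer, so the state $(Q,s',\gamma|_{\operatorname{var}(Q)})$ has budget at least $\tau_{h-1}+3\ell$.

By induction, the bijection $\mathbf j\mapsto\mathbf j+\gamma$ preserves $\xi^{h-1}$. By Lemma B.3 it preserves $\delta(\mathbf i,\mathbf j)$, and hence membership in $\mathcal R(\mathbf i)$. The contributions of $Q$ therefore agree, which proves the claim.

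The final histograms are equal, so the network does not separate $G$ and $H$. This proves part 2. ∎

### B.3 Proofs for Section 4

**Proof of Corollary 4.1.** The upper bound follows by summing in Theorem 3.1 with $\rho=1$. For the lower bound, take $C$ from Theorem 3.3, let $t_0=2C$, and set

$$\ell=\Big\lfloor\min\Big\{2^{t-C},\frac n{2C}\Big\}\Big\rfloor,\qquad m=\max\Big\{1,\Big\lfloor\frac{t-\log_2n}{2C}\Big\rfloor\Big\}.$$

For $t_0\le t\le n$, we have $\ell\ge1$, $C(m+\ell)\le n$ and $\log_2\ell+Cm\le t$. So 3-WL, and hence $k$-WL, separates the resulting pair in $t$ rounds. A network with $g=0$ and $\rho=1$ needs more than $m\ell$ layers, which is the stated bound.

For $k=3$ and $t\ge n$, the pair chosen for $t=n$ gives $\Omega(n^2)$. Theorem 3.1 and the $O(n)$ bound of Döring and Neuen give $O(n^2)$. ∎

**Proof of Corollary 4.2.** In this range, the same parameters satisfy $\ell=\Theta(n)$ and $m=\Theta(t)$. Choose $c$ small enough that $\rho\le cn$ implies $\rho\le\ell$. Theorem 3.3 gives

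$$g+\frac{L\rho}{n}\ \ge\ \frac\ell n\Big(g+\frac{L\rho}{\ell}\Big)\ >\ \frac{m\ell}{n}=\Omega(t).$$

Decreasing $c$ if necessary finishes the proof. ∎

**Proof of Proposition 4.3.** Let $*$ be the added node and let $\mathbf i\in V(G)^k$. The local neighbors of $\psi_a(\mathbf i,*)$ in position $a$ are exactly the tuples $\psi_a(\mathbf i,u)$ with $u\in V(G)$. In turn, $\psi_a(\mathbf i,*)$ is the only local neighbor of $\mathbf i$ in position $a$ that contains $*$. So two local rounds deliver to $\mathbf i$ every multiset in its $k$-WL update.

By induction, its local color in $G^*$ after $2t$ rounds determines its $k$-WL color in $G$ after $t$ rounds. Atomic types identify the tuples that avoid $*$, so the same holds for histograms. ∎
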